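# Sharp Recency Windows Identify Causal Effects under Hidden Markov Confounding in Event-Driven Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an event-driven continuous time Bayesian network (ECTBN), events act on state variables through recency windows. We show that these windows can remove hidden confounding. We add a hidden Markov jump process on an unknown, possibly infinite state space, which may drive events and outcomes and be driven by both. We assume that rates are bounded and time homogeneous, that event rates are bounded away from zero, and that the event history, initially empty, acts only through capped counts in finitely many recent windows. The law of arbitrarily long observed trajectories then determines the effect of every policy for scheduling events, even when the windows are unknown. No instrument, separate proxy, rank condition or genericity assumption is needed. Given the rate bounds, the cap and a finite list containing the windows, $\mathrm{poly}(1/\varepsilon)$ independent trajectories of length $O(\log(1/\varepsilon))$ suffice to evaluate all policies over a fixed horizon to accuracy $\varepsilon$. These bounds do not depend on the hidden space. We also prove that the exponent must grow as the least event rate shrinks, that the trajectory length is optimal up to a $\log\log$ factor in the worst case, and that identification can fail if a window fades gradually.

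## Introduction

Bhattacharjya et al. (2020) proposed ECTBNs for systems whose state variables respond to irregularly timed events. They used the model to study how classes and counseling affect the life outcomes of social service clients, and they named the guidance of such systems toward a goal as future work.

Both aims require a causal reading of the model. However, an ECTBN has no hidden variables, and its state variables cannot influence its events. These restrictions are doubtful in the intended applications:

- *Social services* – a client's motivation affects attendance and employment, and attending a class may change that motivation.
- *Health* – unrecorded symptoms prompt a dose of medication, predict the outcome and respond to the dose.

We ask what can be learned when both restrictions are dropped. The answer lies in the model's *recency assumption*, under which a rate depends on past events only through what occurred in a recent window. It was adopted to keep the number of parameters manageable. We show that when it holds for all rates, including those of the events, it identifies causal effects.

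To see why this is possible, consider one event label whose window is already open. Let $\lambda\in[a,b]$ be its rate, an unknown function of the hidden state. A rapid run of $j\ge1$ events has the same effect on the system as one event, but it multiplies the likelihood by $\lambda^j$. An event imposed from outside would multiply the likelihood by $1$, and
$$1=\sum_{j\ge0}(\lambda/b)(1-\lambda/b)^j$$
involves only positive powers of $\lambda$. A signed combination of observed runs therefore imitates an intervention.

This argument does not reach the event that opens the window, which may be selected by a different function of the hidden state. Nor does it say what happens when events are withheld. For those questions we must undo the effect of an entire window on a hidden process that keeps moving. We do this by combining trajectories that pass through the same windows many times.

**Contributions.** Our positive results concern bounded, time homogeneous models with uniformly positive event rates and sharp windows (Definition 1 and Assumption 2). (1) We prove that the observational law identifies the value of every policy. Under further positivity conditions and with a countable hidden space, it also identifies all edges from event labels into observed nodes, with their windows. (2) Given candidate windows, the cap and the rate bounds, we construct an estimator whose sample size is polynomial in $1/\varepsilon$, uniformly over policies and hidden spaces. It does not fit a hidden variable model. (3) We prove lower bounds on the number and length of trajectories, and show that identification can fail when windows fade gradually or never close.

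## Related Work

ECTBNs combine continuous time Bayesian networks (Nodelman, Shelton, and Koller 2002) with proximal graphical event models (Bhattacharjya, Subramanian, and Gao 2018). Capped counts appear in Gunawardana and Meek (2016). The identifiability results of Bhattacharjya et al. (2020) concern the graph of a fully observed system with given history functions.

General identification results for event data rely on ignorability, exchangeability or graphical conditions that restrict hidden confounding (Gao et al. 2021; Røysland et al. 2022; Ryalen, Stensrud, and Røysland 2026; Wald et al. 2026). We allow a hidden process that directly drives both treatment and outcome, which these conditions exclude. Iannelli and Ai (2026) study the bias caused by such a process.

The closest precedent in spirit is the timing-of-events method of Abbring and van den Berg (2003). It identifies treatment effects without instruments in duration models with multiplicative, time-constant heterogeneity. The self-controlled case series (Farrington 1995) uses exposure windows and also removes time-constant multiplicative confounding. Zhu and Zhou (2026) use a parametric model for a time-constant confounder, and Alvarez and Ferrando (2026) derive bounds in discrete time. Evolving hidden states are treated in off-policy evaluation (Tennenholtz, Mannor, and Shalit 2019; Bennett and Kallus 2021; Shi et al. 2021). That work follows the proxy method of Miao, Geng, and Tchetgen Tchetgen (2018) and needs rank, completeness or bridge function conditions. We use the recency assumption in their place. To our knowledge, its power to identify causal effects has not been shown before.

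Several of our tools are known. Likelihoods are written as operator products in the theory of hidden Markov models and switched systems (Ito, Amari, and Kobayashi 1992; Rydén 1996; Jaeger 2000; Petreczky 2005). Amplifying a bias and extrapolating it to zero is the idea behind SIMEX (Cook and Stefanski 1994). Demanet and Townsend (2019) study polynomial extrapolation of analytic functions. Our lower bounds adapt Chebyshev moment matching (Wu and Yang 2019) and the hiding of a parity in an automaton (Kearns et al. 1994).

## Confounded ECTBNs: Model Description and Learning

### Notation

Let $X(t)$ be the joint value of the observed state variables, in a finite set $\mathbb X$. Let $H(t)$ be a hidden state in a standard Borel space $\mathbb H$, and write $Z=(X,H)$. There is a set $\mathcal E$ of $J$ event labels, and no events occur before time $0$. The data $D_\tau$ consist of the path of $X$ and all labeled events on $[0,\tau]$. The *observational law* is the family of laws of $D_\tau$ for all $\tau$.

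Fix a finite set $\mathcal W$ of positive window lengths and an integer cap $c\ge1$. The *condition* at time $t$ is the array
$$u_{E,w}(t)=\min\{c,\ \text{number of events labeled }E\text{ in }[t-w,t)\},\qquad E\in\mathcal E,\ w\in\mathcal W .$$
It lies in the set $\mathcal U$ of arrays with entries in $\{0,\dots,c\}$ that are nondecreasing in $w$. We write $\mathbf 0$ and $\mathbf c$ for the arrays whose entries are all $0$ and all $c$. An event at time $t$ has an *expiry* at $t+w$ for each $w\in\mathcal W$.

### Formulation

**Definition 1.** *A confounded ECTBN $M$ consists of:*

- *A hidden space $\mathbb H$ and an initial distribution $\nu$ for $Z$.*
- *Jump kernels $Q_u$, $u\in\mathcal U$. At time $t$, the state jumps from $z$ into $dz'$ at rate $Q_{u(t)}(z,dz')$.*
- *Event rates $\lambda_{E,u}$. At time $t$, label $E$ occurs at rate $\lambda_{E,u(t)}(Z(t-))$. The state does not jump at that instant.*

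**Assumption 2.** *There are constants $0<a\le b<\infty$ with $Q_u(z,\mathbb X\times\mathbb H)\le b$ and $a\le\lambda_{E,u}(z)\le b$ for all $E,u,z$.*

The case $c=1$ is the recency assumption of Bhattacharjya et al. (2020). Larger caps cover their example of three meals within a day. Their definition lets event rates depend on the event history in any way, whereas we require windows there too, as in their synthetic experiments. We place no restriction on the graph. State transition rates may vanish, so absorbing outcomes and time-constant hidden traits are allowed.

Let $\mathcal M$ be the class of all such models with given $(\mathbb X,\mathcal E,\mathcal W,c,a,b)$. The hidden space varies freely within $\mathcal M$.

**Definition 3.** *A policy $\pi$ on $[0,T]$ is a measurable rule that places finitely many events, where the events in $[0,t]$ are determined by the path of $X$ on $[0,t]$ and an independent random seed. Under $\pi$ these events replace the natural ones, while $\nu$ and the kernels $Q_u$ are unchanged. For a measurable payoff $f(D_T)\in[0,1]$, the value is $V_M(\pi,f)=\mathbb E_M^\pi f(D_T)$.*

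### Learning Confounded ECTBNs

The learning problem is to estimate $V_M(\pi,f)$ from independent trajectories generated without intervention. We first express the data and the target through the same operators.

**Data Likelihood.** On bounded measurable functions $g$ of $z=(x,h)$, define
$$
\begin{aligned}
\Lambda_{E,u}g(z)&=\lambda_{E,u}(z)g(z),\\
B_{y,u}g(z)&=1\{y\ne x\}\int_{\{y\}\times\mathbb H}Q_u(z,dz')g(z'),\\
K_ug(z)&=\int_{\{x\}\times\mathbb H}Q_u(z,dz')g(z')-Q_u(z,\mathbb X\times\mathbb H)g(z),\\
A_u&=K_u-\sum_E\Lambda_{E,u}.
\end{aligned}
$$
In the supremum norm, each has norm at most $\beta=\max\{1,(J+2)b\}$. Write $\nu_xg=\int_{\{x\}\times\mathbb H}g\,d\nu$, and let $\mathbf 1$ be the constant function.

An *observed point* is an event or a transition of $X$. Its *mark* is the label or the new value of $X$. Suppose that $X(0)=x$ and that the first $d$ observed points have given marks and times $t_1<\dots<t_d$. Cut $[0,t_d]$ into *stretches* at these times and at the expiries. The usual likelihood of a partially observed jump process gives the density
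$$\nu_x\,G_1G_2\cdots G_k\,\mathbf 1. \tag{1}$$
The factors appear in time order. Under the current condition $u$, a stretch of length $s$ contributes $e^{sA_u}$, an event $E$ contributes $\Lambda_{E,u}$, and a transition to $y$ contributes $B_{y,u}$. The factor $e^{sA_u}$ integrates over hidden paths along which no point is observed.

**Policy Values.** Under a policy with a fixed seed, the path of $X$ has density (1) with $K_u$ in place of $A_u$, no factors $\Lambda_{E,u}$, and stretches continuing to time $T$. Expanding the exponentials gives
$$V_M(\pi,f)=\sum_{m\ge0}\ \sum_{y_0,\dots,y_m\in\mathbb X}\ \int_{0<s_1<\dots<s_m<T}\mathbb E_{\rm seed}\big[f\cdot\nu_{y_0}G_1\cdots G_m\mathbf 1\big]\,ds .$$
Here $f$ and $u(\cdot)$ are computed along the path that starts at $y_0$ and takes the value $y_j$ from time $s_j$ on. The factor $G_j$ is $K_{u(s_j)}$ if $y_j=y_{j-1}$, and $B_{y_j,u(s_j)}$ otherwise. Collecting equal words $\omega$ in the letters $K_u,B_{y,u}$ yields
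$$V_M(\pi,f)=\sum_{x,\omega}\kappa_{x,\omega}(\pi,f)\,\nu_x\omega\mathbf 1,\qquad \sum_{|\omega|=m}|\kappa_{x,\omega}(\pi,f)|\le\frac{(|\mathbb X|T)^m}{m!}. \tag{2}$$
The coefficients $\kappa_{x,\omega}$ do not depend on $M$.

It therefore suffices to learn the numbers $\nu_x\omega\mathbf 1$. The difficulty is that (1) supplies only constrained products. Every event brings an unknown selection factor and forces a sequence of later expiries.

## Causal and Structure Identifiability

We now show that the constrained products generate all the others. A *symbol* is a rule that assigns an operator to each $M\in\mathcal M$, with norm bounded uniformly over $\mathcal M$. A symbol is *positive* if it is multiplication by a function with values in a fixed compact subinterval of $(0,\infty)$.

Fix a list containing $c$ copies of each label, and call it a *burst*. Let $S_u$ be the product of its factors $\Lambda$ when it starts in condition $u$ and takes no time. This is a positive symbol, with values in $[a^{cJ},b^{cJ}]$. After a burst, earlier events never affect the condition again. A burst thus acts like a synchronizing word for an automaton, although it does not reset the hidden state.

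**Definition 4.** *A finite set $\mathcal G$ of symbols is estimable if there is a constant $C$ with the following property. For every integer $L\ge1$, every $x\in\mathbb X$ and every word $\omega$ in $\mathcal G$ of length at most $L$, there is a statistic $\varphi$ of $D_{CL}$ such that*
$$|\varphi|\le e^{CL},\qquad |\mathbb E_M\varphi-\nu_xS_{\mathbf 0}\,\omega\mathbf 1|\le e^{-L}\quad\text{for all }M\in\mathcal M .$$
*We call $L$ the level of $\varphi$.*

**Lemma 5.** *An estimable set $\mathcal G$ remains estimable after adding either of the following symbols:*

1. *A real noncommutative polynomial in $\mathcal G$, possibly with a constant term.*
2. *A series $\sum_{j\ge0}c_jR^j$ with real $|c_j|\le1$, where $R\in\mathcal G$ and $\sup_M\|R\|<1$.*

We need an estimable set to start from. It comes from one fixed event sequence that visits every condition.

**Definition 6.** *A tour is an instantaneous burst at time $0$ followed by finitely many single events, such that:*

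- *Event and expiry times are distinct, except that the events of the burst occur together and expire together.*
- *For every $E$ and $u$, some single event labeled $E$ occurs under condition $u$.*
- *For every $u$, some stretch has condition $u$, and no event follows it until the condition is $\mathbf 0$.*

A tour exists. Let $w_1<w_2<\cdots$ be the windows, and put $w_0=0$ and $u_{E,w_0}=0$. To produce $u$ near a time $t$, place $u_{E,w_k}-u_{E,w_{k-1}}$ events labeled $E$ in $(t-w_k,t-w_{k-1})$, for each $E$ and $k$. Then either place an event at $t$ or wait. Concatenate all these episodes with long pauses between them, and perturb the times slightly to remove coincidences.

Fix a tour. Let $0=\tau_0<\dots<\tau_N$ be its event and expiry times, and set $\tau_{N+1}=\tau_N+1$. Let $v_i$ and $\ell_i$ be the condition and length of the stretch $(\tau_i,\tau_{i+1})$, so that $v_0=\mathbf c$. Define
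$$P_0=I,\qquad P_{i+1}=P_i\,e^{\ell_iA_{v_i}}R_{i+1}\quad(0\le i<N),$$
where $R_{i+1}=\Lambda_{E,v_i}$ if an event $E$ occurs at $\tau_{i+1}$, and $R_{i+1}=I$ if $\tau_{i+1}$ is an expiry. Put $\delta=(a/b)^{cJ}/(3\beta)$.

**Lemma 7.** *The following set is estimable:*
$$\mathcal G_0=\big\{P_iS_{v_i},\ \ P_ie^{\delta A_{v_i}}S_{v_i},\ \ P_iB_{y,v_i}S_{v_i}\ :\ 0\le i\le N,\ y\in\mathbb X\big\}.$$

Each of these symbols describes part of the tour followed by a new burst, so they can be concatenated in any order. The next lemma is the central step. It separates these products into their factors.

**Lemma 8.** *The set consisting of $S_{\mathbf 0}^{-1}$ and all $K_u$, $B_{y,u}$ and $\Lambda_{E,u}$ is estimable.*

Apply Lemma 8 to words $S_{\mathbf 0}^{-1}\omega$ and enlarge $C$. For every $x$ and every word $\omega$ of length at most $L$ in the letters $K,B,\Lambda$, we obtain a statistic $\varphi_{x,\omega}$ of $D_{CL}$ with
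$$|\varphi_{x,\omega}|\le e^{CL},\qquad|\mathbb E_M\varphi_{x,\omega}-\nu_x\omega\mathbf 1|\le e^{-L}\quad\text{for all }M\in\mathcal M. \tag{3}$$
Our main theorems follow from (2) and (3). All proofs for this section are in Appendix A.

**Theorem 9.** *Let $M$ and $M'$ be confounded ECTBNs satisfying Assumption 2, with the same $\mathbb X$ and $\mathcal E$. Their hidden spaces, windows, caps and rate bounds may differ. If they have the same observational law, then $V_M(\pi,f)=V_{M'}(\pi,f)$ for every horizon $T$, policy $\pi$ and payoff $f$.*

**Theorem 10.** *There is a constant $C$, depending only on $(\mathbb X,\mathcal E,\mathcal W,c,a,b)$, for which the following holds. Let $T>0$, $0<\varepsilon\le1/2$, $0<\eta<1$ and $\tau=C(T+\log(1/\varepsilon))$.*

1. *For every $\pi$ and $f$ there is a statistic $\Phi$ of $D_\tau$ with $|\Phi|\le(e^T/\varepsilon)^C$ such that $|\mathbb E_M\Phi-V_M(\pi,f)|\le\varepsilon$ for all $M\in\mathcal M$.*
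2. *Given $n\ge(e^T/\varepsilon)^C\log(2/\eta)$ independent copies of $D_\tau$, there is an estimator $\hat V$ such that for every $M\in\mathcal M$, with probability at least $1-\eta$,*
$$\sup_{\pi,f}|\hat V(\pi,f)-V_M(\pi,f)|\le\varepsilon .$$

*On this event, any policy that maximizes $\hat V(\cdot,f)$ to within $\varepsilon$ has value within $3\varepsilon$ of the optimum.*

**Remark.** The statistic $\Phi$ plays the role of an inverse probability weighted outcome. It is the same function for every model in $\mathcal M$, even though the event rates are unknown functions of a hidden state.

We turn to the graph. Call $(E,w)$ a *parent* of an observed state variable or an event label if some rate of that node, at some state $z$, differs between two conditions that differ only in entry $(E,w)$. Call $M$ *regular* if:

- $\mathbb H$ is countable and $\nu$ gives every state positive mass.
- Every jump that changes $X$ changes exactly one observed variable and leaves $H$ fixed.
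- All such single-variable jumps have positive rates under every condition.

**Theorem 11.** *If the models in Theorem 9 are both regular and have the same observational law, then every observed state variable and every event label has the same parents $(E,w)$ in both.*

No faithfulness condition is needed. An edge is identified even if its effects average to zero over the hidden state, and it is distinguished from an effect that passes entirely through that state.

## Limits in Three Synthetic Models

The following constructions have one label and one binary observed variable with $X(0)=0$. We take $T=1$ and $f=X(1)$. Policy $\pi_0$ places no events, and $\pi_1$ places one event at time $0$. In the first two results, $\mathcal W=\{1\}$, $c=1$ and $b=4$. Proofs are in Appendix B.

**Number of Trajectories.** The exponent in Theorem 10 cannot be an absolute constant.

**Theorem 12.** *Let $a\le1/4$ and $\varepsilon\le1/50$. Suppose an estimator is within $\varepsilon$ of $V_M(\pi_1,f)$ with probability at least $3/4$ for every $M\in\mathcal M$. Then it needs $n\ge(10\varepsilon)^{-1/(5\sqrt a)}$ trajectories, even if they are infinitely long.*

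In particular, the rate $n^{-1/2}$ is unattainable when $a<1/100$.

**Length of Trajectories.** No fixed observation period identifies effects throughout $\mathcal M$, even effects over one unit of time.

**Theorem 13.** *Let $a=1/2$. For each integer $m\ge3$, there are two models in $\mathcal M$ with the same law of $D_{m-3}$ whose values of $\pi_0$ differ by at least $2^{1-m}e^{-2}/(2m)!$. Hence uniform accuracy $\varepsilon$ requires trajectories of length $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, whatever their number. If the window is made infinite, the two models for $m=3$ have the same observational law and still have different values.*

**Fading Windows.** Finite memory alone is not enough for identification.

**Theorem 14.** *Allow rates to be Lipschitz functions of the time since the last event, constant once that time reaches $4/3$. There are two such models, with rates bounded as in Assumption 2, that have the same observational law. The first has two hidden states, and its events have no effect on the state. The second has no hidden state and satisfies $V(\pi_1,f)>V(\pi_0,f)$.*

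## Conclusions

When all rates of an ECTBN respond to events through sharp recency windows and satisfy Assumption 2, hidden Markov confounding does not prevent identification of policy values. With known candidate windows, cap and rate bounds, these values can be learned at a polynomial rate that does not depend on the hidden space.

The guarantee is theoretical. Our constant $C$ is large, it depends on the numbers of labels and windows, and we have not tested the estimator on data. Theorem 14 also shows that sharpness of the windows is a substantive assumption. We leave open polynomial rates without candidate windows, windows that end before the present, and hidden event labels with windows of their own.

## References

Abbring, J. H., and van den Berg, G. J. 2003. The nonparametric identification of treatment effects in duration models. *Econometrica* 71(5):1491–1517.

Alvarez, A., and Ferrando, S. E. 2026. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

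Bennett, A., and Kallus, N. 2021. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332.

Bhattacharjya, D.; Shanmugam, K.; Gao, T.; Mattei, N.; Varshney, K. R.; and Subramanian, D. 2020. Event-driven continuous time Bayesian networks. In *Proc. AAAI*.

Bhattacharjya, D.; Subramanian, D.; and Gao, T. 2018. Proximal graphical event models. In *Adv. Neur. Inf. Process. Syst.*

Cook, J. R., and Stefanski, L. A. 1994. Simulation-extrapolation estimation in parametric measurement error models. *J. Am. Stat. Assoc.* 89:1314–1328.

Demanet, L., and Townsend, A. 2019. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19:297–331.

Farrington, C. P. 1995. Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* 51:228–235.

Gao, T.; Subramanian, D.; Bhattacharjya, D.; Shou, X.; Mattei, N.; and Bennett, K. 2021. Causal inference for event pairs in multivariate point processes. In *Adv. Neur. Inf. Process. Syst.*

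Gunawardana, A., and Meek, C. 2016. Universal models of multivariate temporal point processes. In *Proc. AISTATS*, 556–563.

Iannelli, M., and Ai, A. 2026. Event-time confounding under bursty human dynamics. arXiv:2608.21294.

Ito, H.; Amari, S.; and Kobayashi, K. 1992. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inf. Theory* 38(2):324–333.

Jaeger, H. 2000. Observable operator models for discrete stochastic time series. *Neural Comput.* 12(6):1371–1398.

Kearns, M.; Mansour, Y.; Ron, D.; Rubinfeld, R.; Schapire, R. E.; and Sellie, L. 1994. On the learnability of discrete distributions. In *Proc. STOC*.

Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. J. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105(4):987–993.

Nodelman, U.; Shelton, C. R.; and Koller, D. 2002. Continuous time Bayesian networks. In *Proc. UAI*.

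Petreczky, M. 2005. Realization theory for linear and bilinear switched systems: A formal power series approach. CWI Report MAS-E0517.

Røysland, K.; Ryalen, P. C.; Nygård, M.; and Didelez, V. 2022. Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.

Ryalen, P. C.; Stensrud, M. J.; and Røysland, K. 2026. On causal inference with marked point process data. arXiv:2604.12977.

Rydén, T. 1996. On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *J. Appl. Probab.* 33(3):640–653.

Shi, C.; Uehara, M.; Huang, J.; and Jiang, N. 2021. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. arXiv:2111.06784.

Tennenholtz, G.; Mannor, S.; and Shalit, U. 2019. Off-policy evaluation in partially observable environments. arXiv:1909.03739.

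Wald, Y.; Gao, X.; Chopra, S.; Lee, J.; and Ranganath, R. 2026. Competing event world models: Autoregressive generation under interventions on when and what to do. arXiv:2612.04199.

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Stat.* 47(2):857–883.

## Appendix A: Proofs of Identifiability and Learnability

Constants in this appendix never depend on the model $M$, the level $L$ or the word being estimated.

### Proof of Lemma 5

(1) Let the polynomial have degree at most $p\ge1$, and let the absolute values of its coefficients sum to at most $q\ge1$. A word of length at most $L$ in the enlarged set expands into words in $\mathcal G$ of length at most $pL$. The absolute values of their coefficients sum to at most $q^L$. Take the same linear combination of their statistics at level $\lceil p+1+\log q\rceil L$. It has bias at most $e^{-L}$, is bounded by $e^{O(L)}$, and uses a trajectory of length $O(L)$.

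(2) Choose $\gamma\in(0,1)$ with $\sup_M\|R\|\le\gamma$. Let $q\ge1$ bound the norms of $S_{\mathbf 0}$ and of the symbols in $\mathcal G$. Consider a word $\omega$ of length at most $L$ with $k$ copies of the series, and expand it over $j\in\{0,1,\dots\}^k$. For an integer $p$, the terms with $|j|=\sum_ij_i>pL$ contribute at most
$$q^{L+1}\sum_{|j|>pL}\gamma^{|j|}\le q^{L+1}\gamma^{pL/2}(1-\sqrt\gamma)^{-L}$$
in absolute value to $\nu_xS_{\mathbf 0}\omega\mathbf 1$. Fix $p$ so that this is at most $e^{-L}/2$ for all $L\ge1$.

At most $\binom{pL+k}{k}\le2^{(p+1)L}$ terms remain. Each is a word in $\mathcal G$ of length at most $(p+1)L$, with a coefficient in $[-1,1]$. Combine their statistics at level $(p+3)L$. This adds bias at most $2^{(p+1)L}e^{-(p+3)L}\le e^{-L}/2$. The result is again bounded by $e^{O(L)}$ and uses a trajectory of length $O(L)$. ∎

### Proof of Lemma 7

Fix $x$ and a word $\omega$ in $\mathcal G_0$ of length at most $L$. We first express $\nu_xS_{\mathbf 0}\omega\mathbf 1$ as a value of the analytic continuation of an observed density. We then estimate that value.

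**Step 1: a box of trajectories.** To a letter with index $i$, associate a *block* of marks. It begins with the single events of the tour in $(0,\tau_i]$. It ends with the *closing marks*: a transition to $y$ if the letter contains $B_{y,v_i}$, and then a burst.

List an initial burst, followed by the blocks of the letters of $\omega$. This list has $d=O(L)$ marks. Describe their times by the vector $g\in\mathbb R^d$ of successive gaps, the first measured from time $0$.

We define two gap vectors, $g^\circ$ and $g^*$. In both, the initial burst occurs at time $0$. Within a block, measure time from the last event of the preceding burst, and place the single events at their tour times.

- In $g^\circ$, all closing marks occur at $\tau_i+\ell_i/2$.
- In $g^*$, they occur at $\tau_i+\delta$ for the letter $P_ie^{\delta A_{v_i}}S_{v_i}$, and at $\tau_i$ for the other letters.

Consider the box $\mathcal B=\prod_{j=1}^d(g_j^\circ,g_j^\circ+r)$. A block and its preceding burst contain a bounded number of marks. We can therefore choose $r>0$, independent of $L$ and $\omega$, so that on $\mathcal B$ each of these marks is within $\min_i\ell_i/4$ of its position under $g^\circ$, in the block's own time. We also make the initial burst end before time $\min\mathcal W$.

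Events earlier than the preceding burst cannot affect the condition within a block, so we do not cut the block at their expiries. The order of the remaining points and expiries is constant on $\mathcal B$. Specifically:

- They follow the order of the tour.
- Each simultaneous expiry of the preceding burst splits into a short cluster, ordered as the burst itself.
- All closing marks fall inside stretch $i$, with no expiry between them.

So on $\mathcal B$ the density (1) has a fixed sequence of $O(L)$ factors. Each stretch length is an affine function of a bounded number of gaps, with bounded coefficients. The same formula defines an entire function $F$ of $g\in\mathbb C^d$.

At $g^*$, the stretches within bursts, within clusters and between closing marks have length zero. The other stretches have their tour lengths, except that the stretch before the closing marks has length $0$ or $\delta$. Therefore
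$$F(g^*)=\nu_xS_{\mathbf 0}\,\omega\mathbf 1 .$$

**Step 2: extrapolation.** Rescale each coordinate so that $\mathcal B$ becomes $(-1,1)^d$. Write $\xi$ for the new variable and $\xi^*$ for the image of $g^*$. By Step 1, there are constants $R\ge1$ and $C_1$ such that $\|\xi^*\|_\infty\le R$ and
$$|F(\xi)|\le e^{C_1L\rho}\qquad\text{for }\xi\in\mathbb C^d,\ \|\xi\|_\infty\le\rho,\ \rho\ge1 .$$
Take $\rho=8eR^2$. Cauchy's estimate for $\zeta\mapsto F(\zeta\xi)$ bounds the homogeneous part of $F$ of degree $k$ by $e^{C_1L\rho}(R/\rho)^k$ on $\|\xi\|_\infty\le R$. Hence the Taylor polynomial $F_m$ of total degree $m$ satisfies
$$|F(\xi)-F_m(\xi)|\le e^{C_1L\rho}(R/\rho)^m\qquad(\|\xi\|_\infty\le R). \tag{4}$$

Let $p_k$ be the Legendre polynomials, and put
$$\Psi(\xi)=\sum_{|\alpha|\le m}\ \prod_{j=1}^d\big(\alpha_j+\tfrac12\big)\,p_{\alpha_j}(\xi_j^*)\,p_{\alpha_j}(\xi_j).$$
Orthogonality gives $\int_{(-1,1)^d}\Psi F_m=F_m(\xi^*)$. We use the standard bounds $|p_k|\le1$ on $[-1,1]$ and $|p_k|\le(2R)^k$ on $[-R,R]$. Since $k+\frac12\le2^k$ and there are at most $2^{m+d}$ multi-indices, $|\Psi|\le2^d(8R)^m$ on the cube. With (4), this gives
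$$\Big|\int_{(-1,1)^d}\Psi F-F(\xi^*)\Big|\le\big(4^d(8R)^m+1\big)e^{C_1L\rho}(R/\rho)^m\le2\cdot4^d\,e^{C_1L\rho-m}.$$
Since $d=O(L)$, the right side is at most $e^{-L}$ for $m=C_2L$ with a large integer constant $C_2$.

Define $\varphi=(2/r)^d\Psi(\xi)$ when $X(0)=x$, the first $d$ observed points have the listed marks, and their gaps lie in $\mathcal B$. Otherwise set $\varphi=0$. This function does not depend on $M$, and $\mathbb E_M\varphi=\int\Psi F$. It is bounded by $e^{O(L)}$ and is determined by a trajectory of length $O(L)$. ∎

### Proof of Lemma 8

Let $\mathfrak A$ be the set of symbols obtained from $\mathcal G_0$ by finitely many applications of the operations in Lemma 5. It is an algebra containing $I$. By Lemmas 5 and 7, each of its finite subsets is estimable. It has three further properties.

**(a)** *If $G\in\mathfrak A$ is positive, then $G^{-1}\in\mathfrak A$.* If its values lie in $[q,q']$, then $\|I-G/q'\|\le1-q/q'$ and $G^{-1}=(1/q')\sum_j(I-G/q')^j$.

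**(b)** *If $G\in\mathfrak A$ and $t\in\mathbb R$, then $e^{tG}\in\mathfrak A$.* Choose an integer $k$ with $\sup_M\|tG/k\|\le1/2$, apply the exponential series, and take the $k$th power.

**(c)** *If $e^{\delta G}\in\mathfrak A$ and $\sup_M\|\delta G\|\le1/3$, then $G\in\mathfrak A$.* Here $\|I-e^{\delta G}\|\le e^{1/3}-1<1/2$, and $\delta G=-\sum_{j\ge1}(I-e^{\delta G})^j/j$.

**Step 1: undoing the tour.** Define
$$U_i=P_iS_{v_i},\qquad\tilde A_i=S_{v_i}^{-1}A_{v_i}S_{v_i},\qquad Y_{i+1}=S_{v_i}^{-1}R_{i+1}S_{v_{i+1}}.$$
Each $U_i$ belongs to $\mathcal G_0$, and each $Y_{i+1}$ is positive. We prove by induction that all $U_i^{-1}$, $\tilde A_i$ and $Y_{i+1}$ belong to $\mathfrak A$.

The symbol $U_0=S_{\mathbf c}$ is positive, so $U_0^{-1}\in\mathfrak A$ by (a). Suppose that $U_i^{-1}\in\mathfrak A$. Then
$$e^{\delta\tilde A_i}=U_i^{-1}\big(P_ie^{\delta A_{v_i}}S_{v_i}\big)\in\mathfrak A .$$
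Our choice of $\delta$ gives $\|\delta\tilde A_i\|\le1/3$, so $\tilde A_i\in\mathfrak A$ by (c). For $i<N$, the definition of $P_{i+1}$ gives
$$U_{i+1}=U_i\,e^{\ell_i\tilde A_i}\,Y_{i+1}.$$
By (b), $Y_{i+1}=e^{-\ell_i\tilde A_i}U_i^{-1}U_{i+1}\in\mathfrak A$. By (a), its inverse is in $\mathfrak A$ too. Thus $U_{i+1}^{-1}=Y_{i+1}^{-1}e^{-\ell_i\tilde A_i}U_i^{-1}\in\mathfrak A$, which completes the induction.

**Step 2: removing the selection factors.** If $\tau_{i+1}$ is an expiry, then $Y_{i+1}=S_{v_i}^{-1}S_{v_{i+1}}$. For each $u$, the tour passes from $u$ to $\mathbf 0$ through expiries alone. The corresponding product of the $Y_i$ telescopes, so
$$S_u^{-1}S_{\mathbf 0}\in\mathfrak A\qquad\text{for all }u\in\mathcal U .$$
Take $u=\mathbf c$ and multiply on the left by $U_0=S_{\mathbf c}$. This gives $S_{\mathbf 0}\in\mathfrak A$. Then (a) gives $S_{\mathbf 0}^{-1}\in\mathfrak A$, so $S_u^{-1}\in\mathfrak A$ for every $u$. Applying (a) again gives $S_u\in\mathfrak A$.

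**Step 3: the individual operators.** It follows that $\mathfrak A$ contains
$$A_{v_i}=S_{v_i}\tilde A_iS_{v_i}^{-1},\qquad R_{i+1}=S_{v_i}Y_{i+1}S_{v_{i+1}}^{-1},$$
$$B_{y,v_i}=S_{v_i}U_i^{-1}\big(P_iB_{y,v_i}S_{v_i}\big)S_{v_i}^{-1}.$$
By Definition 6, these include every $A_u$, $\Lambda_{E,u}$ and $B_{y,u}$. Finally, $K_u=A_u+\sum_E\Lambda_{E,u}\in\mathfrak A$. ∎

### Proof of Theorem 9

Take the union of the two window sets, the larger cap, the smaller $a$ and the larger $b$. Each original condition is a function of the enlarged one, so both models belong to the resulting class $\mathcal M$. They give the same expectation to each statistic in (3). Letting $L\to\infty$ shows that they have the same $\nu_x\omega\mathbf 1$ for every $x$ and every word $\omega$ in $K,B,\Lambda$. By (2), they have the same values. ∎

### Proof of Theorem 10

Set $L=\lceil e|\mathbb X|\beta T+\log(3|\mathbb X|/\varepsilon)\rceil$, which is $O(T+\log(1/\varepsilon))$. The terms of (2) with $|\omega|>L$ contribute at most
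$$|\mathbb X|\sum_{m>L}\frac{(|\mathbb X|\beta T)^m}{m!}\le|\mathbb X|\,e^{e|\mathbb X|\beta T-L}\le\varepsilon/3$$
in absolute value. Suppose that $|\hat\mu_{x,\omega}-\nu_x\omega\mathbf 1|\le2e^{-L}$ for all $x$ and all $|\omega|\le L$. Then, simultaneously for all $\pi$ and $f$,
$$\Big|\sum_{x,\,|\omega|\le L}\kappa_{x,\omega}(\pi,f)\,\hat\mu_{x,\omega}-V_M(\pi,f)\Big|\le2|\mathbb X|e^{|\mathbb X|T-L}+\varepsilon/3\le\varepsilon. \tag{5}$$

For part 1, put $\Phi=\sum_{x,|\omega|\le L}\kappa_{x,\omega}\varphi_{x,\omega}$. By (2) and (3), $|\Phi|\le e^{O(L)}$. Apply (5) with $\hat\mu_{x,\omega}=\mathbb E_M\varphi_{x,\omega}$.

For part 2, let $\hat\mu_{x,\omega}$ be the sample mean of $\varphi_{x,\omega}$, and let $\hat V$ be the sum in (5). Let $C_3$ be the constant in (3). By Hoeffding's inequality, each sample mean deviates from its expectation by more than $e^{-L}$ with probability at most $2\exp(-ne^{-2(C_3+1)L}/2)$. There are $e^{O(L)}$ pairs $(x,\omega)$. A union bound shows that (5) holds with probability at least $1-\eta$ once $n\ge e^{C_4L}\log(2/\eta)$, for a suitable constant $C_4$.

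Since $\varepsilon\le1/2$, all constants can be absorbed into $C$. The last assertion follows by applying (5) to the chosen policy and to each competitor. ∎

### Proof of Theorem 11

Pass to the common class used for Theorem 9. This does not change the parents. Indeed, two enlarged conditions differing in one entry project to original conditions differing in at most that entry. Conversely, an original pair differing only in $(E,w)$ extends to such an enlarged pair. For label $E$, fill new entries below $w$ with the nearest original entry below them, or $0$ if there is none. Fill new entries above $w$ with the nearest original entry above them, or the cap if there is none. Extend the other labels identically in both arrays.

The proof of Theorem 9 shows that the two models agree on all numbers $\nu_x\omega\mathbf 1$. Let $u,u'$ differ only in entry $(E,w)$. For a label $E'$,
$$\sum_x\nu_x(\Lambda_{E',u}-\Lambda_{E',u'})^2\mathbf 1=\sum_z\nu(z)\big(\lambda_{E',u}(z)-\lambda_{E',u'}(z)\big)^2 .$$
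If $x$ and $y$ differ in one observed variable, let $q_{xy|u}(h)$ be the rate from $(x,h)$ to $(y,h)$. Then
$$\nu_x(B_{y,u}-B_{y,u'})B_{x,u}(B_{y,u}-B_{y,u'})\mathbf 1=\sum_h\nu(x,h)\,q_{yx|u}(h)\big(q_{xy|u}(h)-q_{xy|u'}(h)\big)^2 .$$
By regularity, each sum is positive exactly when the rate concerned differs between $u$ and $u'$ at some state. The left sides are common to both models, so the parents are too. ∎

## Appendix B: Proofs for the Synthetic Models

### Proof of Theorem 12

Let $k$ be the largest integer strictly below $\log(1/(10\varepsilon))/(3\sqrt a)$. The assumptions give $k\ge1$. Let $\theta_0,\dots,\theta_k$ be the extreme points of the Chebyshev polynomial $T_k$, transferred affinely to $[a,1]$. Let $l_0,\dots,l_k$ be their Lagrange basis polynomials.

The signs of $l_i(0)$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at these points. Interpolating that polynomial and evaluating at $0$ gives
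$$\Gamma:=\sum_i|l_i(0)|=T_k\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^k\le e^{3k\sqrt a}<\frac1{10\varepsilon}.$$
Let $\chi$ be the signed measure with mass $l_i(0)/\Gamma$ at $\theta_i$. Then $|\chi|$ is a probability measure, $\int d\chi=1/\Gamma$, and $\int\theta^jd\chi=0$ for $1\le j\le k$.

In the models $M_\pm$, draw a constant hidden trait $\theta\sim|\chi|$ and set $s=1\{\pm\chi(\{\theta\})>0\}$. A hidden flag is initially active. While it is active and $X=0$:

- Events occur at rate $\theta$.
- $X$ jumps to $1$ at rate $su$, where $u\in\{0,1\}$ is the condition.
- The flag becomes inactive at rate $4-su$.

After either jump, the state stays fixed and events occur at rate $1$. Both models lie in $\mathcal M$. Under $\pi_1$ we have $u=1$ on $(0,1]$, so their values differ by $(1-e^{-4})/(4\Gamma)>2\varepsilon$.

To bound the total variation distance, reveal the time $t$ and the type of the state jump. Given these and the earlier events, the remaining observations have the same law in both models. For $N$ earlier events at specified times, and for either type of jump, the two densities differ in absolute value by
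$$u(t)\,e^{-4t}\Big|\int\theta^Ne^{-\theta t}d\chi\Big| .$$
This vanishes when $N=0$, because then $u(t)=0$. For $N\ge1$, expand $e^{-\theta t}$ and use the vanishing moments, together with $|\int\theta^jd\chi|\le1$. The total variation distance for one trajectory is at most
$$\int_0^\infty e^{-4t}\sum_{N+j>k}\frac{t^{N+j}}{N!\,j!}\,dt=\sum_{m>k}\frac{2^m}{4^{m+1}}=2^{-k-2}.$$
The estimator distinguishes $M_+$ from $M_-$ with both error probabilities at most $1/4$. Therefore $n2^{-k-2}\ge1/2$, and
$$n\ge2^{k+1}\ge(10\varepsilon)^{-(\log2)/(3\sqrt a)}\ge(10\varepsilon)^{-1/(5\sqrt a)}.\qquad∎$$

### Proof of Theorem 13

The hidden state consists of a constant vector $\sigma\in\{-1,1\}^m$ and a stage in $\{1,\dots,m,\dagger\}$, initially $1$. In $M_\pm$, the vector $\sigma$ is uniform subject to $\prod_i\sigma_i=\pm1$. When $u=0$, $X=0$ and the stage is $i\le m$:

- Events occur at rate $1+\sigma_i/2$.
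- The stage jumps to $\dagger$ at rate $1-\sigma_i/2$.
- At rate $1$, the stage advances to $i+1$ if $i<m$, and $X$ jumps to $1$ if $i=m$.

In all other cases the state stays fixed and events occur at rate $1$.

The three rates sum to $3$. Given $\sigma$, the likelihood of the events and of the paths of $X$ and the stage therefore depends on $\sigma$ only through two kinds of factor. There is at most one factor $1+\sigma_i/2$ for each event occurring under $u=0$, and at most one factor $1-\sigma_i/2$ in total.

Events under $u=0$ are more than one time unit apart, so at most $m-2$ of them occur in $[0,m-3]$. The likelihood of any such path thus involves at most $m-1$ coordinates of $\sigma$. Any $m-1$ coordinates are independent and uniform under both models, so the laws of $D_{m-3}$ agree. With an infinite window, at most one event ever occurs under $u=0$, and the same argument with $m=3$ covers every observation period.

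Under $\pi_0$,
$$\Pr(X(1)=1\mid\sigma)=\int_{t_i\ge0,\ \sum t_i\le1}\ \prod_{i=1}^me^{-(2-\sigma_i/2)t_i}\,dt .$$
For any function $G(\sigma)$, the difference between its expectations under $M_+$ and $M_-$ is $2\,\mathbb E[G(\sigma)\prod_i\sigma_i]$, with $\sigma$ uniform on $\{-1,1\}^m$. The values therefore differ by
$$2\int\prod_ie^{-2t_i}\sinh(t_i/2)\,dt\ \ge\ 2^{1-m}e^{-2}\int\prod_it_i\,dt=\frac{2^{1-m}e^{-2}}{(2m)!}.$$
For trajectories of length $\tau$, take $m=\lceil\tau\rceil+3$. Accuracy $\varepsilon$ with probability above $1/2$ in both models forces this difference to be at most $2\varepsilon$. Since $\log(2m)!=O(m\log m)$, the bound on $\tau$ follows. ∎

### Proof of Theorem 14

Let $s$ be the time since the last event, with $s=\infty$ before the first event. Put $y=\max\{0,1-3s/4\}$ and
$$p=\frac{2+y^2}{6}\in\Big[\frac13,\frac12\Big],\qquad g=1-\frac{3}{4(1+y)}+\frac{1-y^2}{12}\in\Big[\frac14,1\Big].$$
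In both models, $X=1$ is absorbing and events then occur at rate $1$.

In the first model, $H\in\{0,1\}$ flips at rate $1$ in each direction, and $\Pr(H(0)=1)=1/3$. While $X=0$, it jumps to $1$ at rate $H$. During this time, events occur at rate $\lambda_1=g/p$ if $H=1$, and at rate $\lambda_0=g/(1-p)$ if $H=0$. The dynamics of $(X,H)$ do not involve the events.

We claim that while $X=0$, the conditional probability $\psi$ of $H=1$ given the observations equals $p$. This holds at time $0$, where $y=0$. Between observed points, the forward equation gives
$$\dot\psi=1-2\psi-(1+\lambda_1-\lambda_0)\,\psi(1-\psi).$$
We have $1-2p=(1-y^2)/3$ and $p(1-p)=1/4-(1-y^2)^2/36$. At $\psi=p$, the right side therefore equals
$$(1-2p)(1-g)-p(1-p)=\Big[\frac{1-y}{4}-\frac{(1-y^2)^2}{36}\Big]-\Big[\frac14-\frac{(1-y^2)^2}{36}\Big]=-\frac y4=\dot p .$$
By uniqueness of solutions, the claim persists between events. At an event, Bayes' rule changes $\psi$ to
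$$\frac{p\lambda_1}{p\lambda_1+(1-p)\lambda_0}=\frac12,$$
which is the value of $p$ at $s=0$. This proves the claim.

Given the observed history with $X=0$, the transition of $X$ thus has intensity $p$, and events have intensity $p\lambda_1+(1-p)\lambda_0=2g$. Let the second model have no hidden state and exactly these rates. The two models have the same observed intensities, and hence the same observational law. In the second model,
$$V(\pi_1,f)=1-\exp\Big(-\int_0^1p\,ds\Big)>1-e^{-1/3}=V(\pi_0,f).\qquad∎$$
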